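\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{$K$ Users Caching Two Files:\\ A Short Proof by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sahraei and Gastpar gave a coded caching scheme for two files and $K$ users
with caches of size $m/K$, where $m\in\{1,\dots,K-1\}$. We give a short proof
of its correctness and its rate for every demand, keeping its binary messages
and its file size of $\binom{K}{m}$ bits. Files are written as polynomials,
the server encodes by substituting for a variable, and every user decodes by
substituting for its own. One averaging argument then gives both the best
choice of the scheme's parameter and the comparison with the
Maddah-Ali--Niesen rate before memory sharing. No new rate is claimed.
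\end{abstract}

A cache has to be filled before its owner's request is known. Maddah-Ali and
Niesen \cite{mn} showed that caches can nevertheless be arranged so that one
coded broadcast helps many users at once. When users outnumber files and
caches are small, it also pays to store coded data. Chen, Fan and Letaief
\cite{cfl} showed this for cache size $1/K$, where $K$ is the number of users.
For two files, Sahraei and Gastpar \cite{sg} extended the idea to every cache
size $m/K$ with $1\le m\le K-1$.

The delicate point in \cite{sg} is that some of the natural coded messages are
never sent. One user in each group is favored, and the others must rebuild
what was omitted. The proof separates three cases and tracks the cancellations
in a double sum. Yu, Maddah-Ali and Avestimehr \cite[Lemma~1]{yma} and Zhang
and Tian \cite[Lemma~3]{zt} prove related redundancy lemmas for other schemes.
Random linear combinations \cite{wtp} and MDS codes \cite{tc} avoid the issue,
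but they use long subfiles or larger fields.

In this note we show that the binary messages of \cite{sg} can be decoded by a
single formula, the same for all users, and that nothing has to be rebuilt.
The scheme and the results are those of \cite{sg}; our contribution is the
proof. Its tool is the standard fact that, in an exterior algebra, a linear
relation can be used to eliminate any variable that occurs in it.
Combinatorially, this is the fact that the faces through any one vertex of a
simplex form a higher-dimensional spanning tree, in the sense of Kalai
\cite{kalai}. Exterior powers were used for storage codes by Duursma, Li and
Wang \cite{dlw}, and Tuninetti \cite{tun} uses a different polynomial
description, based on Reed--Muller codes, for hotplug caching. No result from
these works is needed below.

Section~\ref{sec:ex} shows the idea on an example. Section~\ref{sec:alg}
describes the algorithm, and Section~\ref{sec:an} proves its correctness and
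computes its rate. Section~\ref{sec:cmp} contains the comparisons.

\section{An Example}
\label{sec:ex}
We take the example of \cite{sg}, with six users and files $A$ and $B$ of
$20$ bits each. The bits are indexed by the three-element sets $T$ of users,
and the members of $T$ store $A_T\oplus B_T$. Users $1,2$ want $A$ and users
$3,\dots,6$ want $B$.

The server sends $B_T$ for the four sets that contain both $1$ and $2$, and
$A_T$ for the other sixteen. This satisfies users $1$ and $2$. Each remaining
user learns those of the sixteen unsent bits $B_T$ whose index contains it.
Collect six of the unsent bits in the binary polynomial
\[
u=\sum_{3\le s<t\le 6}B_{1st}\,z_sz_t ,
\]
and agree that the square of every variable is zero. The server substitutes
$z_3\mapsto z_4+z_5+z_6$ and sends the three coefficients of the result:
\begin{gather*}
B_{145}\oplus B_{134}\oplus B_{135},\qquad
B_{146}\oplus B_{134}\oplus B_{136},\\
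B_{156}\oplus B_{135}\oplus B_{136}.
\end{gather*}

User $4$ knows the sum $h$ of the terms of $u$ that contain $z_4$. It adds $h$
to the received polynomial and substitutes $z_4\mapsto z_3+z_5+z_6$. This
turns $z_4+z_5+z_6$ back into $z_3$, so the outcome is the same as if the
server had sent $u$ itself. As $u+h$ does not involve $z_4$, the outcome is
$u+h$, which is exactly the part that was missing. Users $3$, $5$ and $6$ do
the same with their own variables.

The sets $\{2,s,t\}$ cost three more bits, and the subsets of $\{3,4,5,6\}$
cost one. The rate is $27/20$.

\section{Description of the Caching Algorithm}
\label{sec:alg}
The model is that of \cite{mn}. A server holds two files $A$ and $B$ of $F$
bits each, and each of $K$ users first stores $MF$ bits. Every user then
announces a request for one file, and the server broadcasts $RF$ bits. Each
user must recover its file, without error, from its cache and the broadcast.
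We call $R$ the rate. Throughout,
\[
M=\frac mK,\qquad m\in\{1,\dots,K-1\},\qquad n=\binom Km .
\]
We take $F=n$. If $F$ is a multiple of $n$, the scheme is repeated on each
block of $n$ bits.

We compute in the ring
\[
\Lambda=\mathbb F_2[z_1,\dots,z_K]/(z_1^2,\dots,z_K^2),
\]
whose elements are the binary combinations of the square-free monomials. In
characteristic two, $(\sum z_k)^2=\sum z_k^2=0$ for any sum of variables.
Hence replacing a variable by a sum of variables respects the relations
$z_k^2=0$, and is a ring homomorphism of $\Lambda$.

\subsection{Placement Strategy}
Index the bits of each file by the $m$-element subsets $T$ of
$\{1,\dots,K\}$, and write
\[
A=\sum_T A_Tz^T,\qquad B=\sum_T B_Tz^T,\qquad z^T=\prod_{k\in T}z_k .
\]
User $\ell$ stores the terms of $A+B$ that contain $z_\ell$. These take
$\binom{K-1}{m-1}=Mn$ bits.

\subsection{Delivery Strategy}
Let $P$ be the set of users who want $A$, let $Q$ be the set who want $B$, and
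put $L=|P|$. If either set is empty, the server sends the one requested file.
Otherwise it picks $a\in P$, $b\in Q$ and a threshold $j\in\{0,\dots,m+1\}$,
and divides the index sets into
\[
\mathcal T'=\{T:|T\cap Q|<j\},\quad
\mathcal T''=\{T:|T\cap Q|\ge j\}.
\]
Split the files accordingly as $A=A'+A''$ and $B=B'+B''$.

For a user $\ell$, let $\sigma_\ell$ be the substitution that replaces
$z_\ell$ by the sum of the variables of the \emph{other} users with the same
request (zero if there are none). The server broadcasts
\begin{equation}
A'',\qquad B',\qquad \sigma_a(A'),\qquad \sigma_b(B'').
\label{eq:msg}
\end{equation}

This is the broadcast of \cite{sg}. Indeed, for $T\in\mathcal T'$ with
$a\notin T$, the coefficient of $z^T$ in $\sigma_a(A')$ is
$A_T+\sum_{t\in T\cap P}A_{(T\setminus\{t\})\cup\{a\}}$, which is the message
in step~3 of their delivery. Likewise $\sigma_b(B'')$ is their step~4. We will
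not need this expansion.

\section{Analysis}
\label{sec:an}
We prove the following result. Binomial coefficients outside their usual
range are zero.

\begin{theorem}[Sahraei and Gastpar \cite{sg}]
\label{thm:main}
Let there be two files and $K$ users, let $M=m/K$ with
$m\in\{1,\dots,K-1\}$, and let $F$ be a multiple of $n=\binom Km$. If $L$
users want $A$, where $0<L<K$, then for every $j\in\{0,\dots,m+1\}$ the
algorithm serves all users at rate
\begin{align}
R_K(M,L,j)=1&+\frac1n\sum_{i=0}^{j-1}\binom{K-L}{i}\binom{L-1}{m-i}\nonumber\\
&+\frac1n\sum_{i=j}^{m}\binom{K-L-1}{i}\binom{L}{m-i}.
\label{eq:rate}
\end{align}
If $L\in\{0,K\}$ the rate is $1$. Hence the worst case rate
\[
R_K(M)=\max_{0<L<K}\ \min_j\ R_K(M,L,j)
\]
is achievable.
\end{theorem}

\subsection{Correctness}
Let $\ell\in P$ and $p=\sum_{k\in P}z_k$. Then
$\sigma_\ell(z_\ell)=z_\ell+p$, so $\sigma_\ell(p)=p+p=0$. Since $\sigma_a$
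changes each variable by $0$ or $p$, the homomorphisms $\sigma_\ell\sigma_a$
and $\sigma_\ell$ agree on the variables. Thus
\[
\sigma_\ell\sigma_a=\sigma_\ell .
\]

User $\ell$ receives $A''$. From $B'$ and its cache, it obtains the sum $h$ of
the terms of $A'$ that contain $z_\ell$. The rest of $A'$, namely $A'+h$, does
not involve $z_\ell$ and is therefore fixed by $\sigma_\ell$. So the user can
compute
\begin{equation}
\sigma_\ell\bigl(\sigma_a(A')+h\bigr)=\sigma_\ell(A'+h)=A'+h ,
\label{eq:dec}
\end{equation}
and it has all of $A$. For a user in $Q$, exchange $(A,P,a)$ with $(B,Q,b)$,
and single with double primes.

\subsection{Achievable Rate}
The messages $A''$ and $B'$ take $n$ bits together. The substitution
$\sigma_a$ removes $z_a$, and it preserves the degree in the variables of $P$
and the degree in those of $Q$. So $\sigma_a(A')$ can involve only the
monomials $z^T$ with $T\in\mathcal T'$ and $a\notin T$, and one bit is sent
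for each of them. The same reasoning applies to $\sigma_b(B'')$. The length of
the broadcast is therefore
\begin{equation}
n+\#\{T\in\mathcal T':a\notin T\}+\#\{T\in\mathcal T'':b\notin T\}.
\label{eq:count}
\end{equation}
Sorting these sets by $i=|T\cap Q|$ gives the two sums in \eqref{eq:rate}.
This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\smallskip
To choose $j$, consider the fraction of each group that stores the bit
$A_T\oplus B_T$:
\[
\alpha_T=\frac{|T\cap P|}{L},\qquad \beta_T=\frac{|T\cap Q|}{K-L}.
\]
The best threshold assigns each $T$ to the group with the larger fraction.

\begin{proposition}[cf.\ {\cite[Proposition~1]{sg}}]
\label{prop:j}
For $0<L<K$, the rate \eqref{eq:rate} is minimized by
$j^*=\lceil m(1-L/K)\rceil$, and
\begin{equation}
R_K(M,L,j^*)=2-\frac1n\sum_T\max(\alpha_T,\beta_T).
\label{eq:max}
\end{equation}
\end{proposition}
\begin{IEEEproof}
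By symmetry, every user in $P$ lies in the same number of sets of
$\mathcal T'$. Averaging over $P$ shows that this number is
$\sum_{T\in\mathcal T'}\alpha_T$. The same holds for $Q$, $\mathcal T''$ and
$\beta_T$. So \eqref{eq:count} equals
\[
2n-\sum_{T\in\mathcal T'}\alpha_T-\sum_{T\in\mathcal T''}\beta_T
\ \ge\ 2n-\sum_T\max(\alpha_T,\beta_T).
\]
Equality holds for $j=j^*$, because $\beta_T\ge\alpha_T$ is equivalent to
$|T\cap Q|\ge m(1-L/K)$.
\end{IEEEproof}

\section{Comparison with Earlier Work}
\label{sec:cmp}
For even $m$, the rate of Maddah-Ali and Niesen \cite{mn} for two files,
before memory sharing, is
\[
\hat R_K(M)=(2-M)\min\Bigl\{1,\frac{K}{m+2}\Bigr\}.
\]
It equals $2-M$ if $m\le K-2$, and $1$ if $m=K-1$.

\begin{proposition}[cf.\ {\cite[Proposition~2]{sg}}]
\label{prop:cmp}
For every $m\in\{1,\dots,K-1\}$ we have $R_K(M)<2-M$, and $R_K(M)=1$ if
$m=K-1$. Hence $R_K(M)\le\hat R_K(M)$ for all even $m$ in this range, with
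equality only when $K$ is odd and $m=K-1$.
\end{proposition}
\begin{IEEEproof}
Fix $0<L<K$. Each user lies in $Mn$ sets, so $\sum_T\alpha_T=Mn$. A set $T$
with as many members in $Q$ as possible has $\beta_T>\alpha_T$: either
$T\subseteq Q$ and $\alpha_T=0<\beta_T$, or $T\supseteq Q$ and
$\beta_T=1>\alpha_T$, as $m<K$. So the sum in \eqref{eq:max} exceeds $Mn$.

If $m=K-1$, every $T$ contains all of $P$ or all of $Q$, so every term of that
sum is $1$.
\end{IEEEproof}

\subsection{Later Schemes and the Size of the Files}
The schemes of \cite{wtp,tc,yma} have since lowered the worst case rate for
many parameters. Their stated tradeoffs do not contain
Theorem~\ref{thm:main}, which gives a rate for each demand. For example, with
$K=4$, $M=1/2$ and $L=1$, formula \eqref{eq:max} gives $7/6$. At this cache
size, the rate of \cite{yma} is $5/4$ whenever both files are requested, and
memory sharing between the points of \cite{tc} gives $6/5$.

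One could also reach the rate \eqref{eq:rate} by replacing the last two
messages in \eqref{eq:msg} with parities of an MDS code, in the manner of
\cite{tc}. That changes the scheme and, in general, requires a larger field
and so longer files. Identity \eqref{eq:dec} needs only one bit per subfile,
so it keeps the file size $\binom Km$ emphasized in \cite{sg}.

\section{Conclusion}
The coded messages of the Sahraei--Gastpar scheme are the coefficients of a
polynomial from which one variable has been eliminated. Any user in the same
group can eliminate its own variable instead, and its cache, together with the
uncoded messages, supplies the terms that contain that variable. This proves
correctness. The best threshold and the gain over the rate $2-M$ both come
from taking the larger of two fractions, one index set at a time.

\end{document}
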